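# Subspace clustering with fewer entries per point than the subspace dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering with missing data asks to sort partially observed points according to the $r$-dimensional subspace that contains them. Known guarantees need more than $r$ entries per point, which is also what it takes to complete a point. We show that clustering is quadratically cheaper. For $T$ points drawn from separated subspaces of coherence $\mu$, exact clustering is possible in polynomial time from $O(\mu\sqrt{r\log T})$ random entries per point, provided that $T$ is polynomially large and $r$ is at least polylogarithmic. A lower bound shows that this number of entries is optimal up to a constant factor. The guarantee covers many intersecting subspaces, noisy entries and unknown non-Gaussian distributions.

## 1 Introduction

High-dimensional data often come from several populations, each of which spans its own low-dimensional subspace. Subspace clustering recovers these populations from unlabeled points (Elhamifar and Vidal, 2013). In applications such as recommendation and network monitoring, points are plentiful, but each one reveals only a few of its coordinates (Eriksson et al., 2012). This raises a basic question: *how many entries of each point are needed to cluster the data, and can an efficient algorithm work with that many?*

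The dimension $r$ of the subspaces has so far been the reference value. Any $r$ observed entries are consistent with every generic $r$-dimensional subspace, so an algebraic membership test needs $r+1$ of them (Pimentel-Alarcón and Nowak, 2016). Clustering has accordingly been studied together with matrix completion, and the two problems are often regarded as equivalent. Even this reference value is hard to reach efficiently. Existing methods need a constant fraction of all coordinates, superpolynomially many points, or a number of entries that grows polynomially with the number of subspaces.

The algebraic obstruction, however, gives no lower bound in the semi-random model of Soltanolkotabi and Candès (2012), where subspace clustering is usually analyzed. In this model the subspaces are fixed and the points are uniform on their unit spheres. A point with $m$ observed entries provides about $m^2$ products of two entries, and each product has a correlation of order $r^{-1/2}$ that depends on the subspace. Its label may therefore be visible as soon as $m^2\gg r$. The difficulty is that the subspaces are unknown, two points typically share no observed coordinate, and no point can be completed even approximately.

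**Contributions.** We determine the required number of entries up to a constant factor, and attain it in polynomial time.

**Theorem 1 (informal).** *Consider $T\ge \mathrm{poly}(d,K)$ points drawn from $K$ subspaces of $\mathbb R^d$ with dimension $r\ge\mathrm{polylog}(T)$, coherence $\mu$, and pairwise affinities bounded away from $1$. A polynomial-time algorithm clusters all points correctly, with high probability, from*
$$m=O\big(\mu\sqrt{r\log T}\big)$$
*random entries per point. For some such subspaces, every algorithm needs $\Omega(\mu\sqrt{r\log T})$ entries, even if it knows the subspaces.*

To our knowledge, this is the first guarantee for subspace clustering with fewer than $r$ entries per point. Section 4 proves the upper bound for a class of distributions much larger than the semi-random model. Section 5 proves the lower bound. Section 6 shows that the subspaces themselves can be estimated in this regime, although the points cannot.

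## 2 Model

**Notations.** We write $[d]=\{1,\dots,d\}$ and $L=\log T$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_p$ the $L^p$ norm of a random variable. The conjugate transpose of $u$ is $u^*$, and $\mathrm i$ is the imaginary unit.

**Model.** Each label $k$ has a subspace $U_k\subset\mathbb R^d$ of dimension at most $r\le d$, with orthogonal projection $P_k$. It also has a distribution $\nu_k$ on $U_k$, with covariance $\Sigma_k$. The labels $k_1,\dots,k_T$ are i.i.d., and each label has probability at least $1/K$. Given the labels, the points $x_t\sim\nu_{k_t}$ are independent.

For each $t$, we observe $m$ pairs
$$\big(j,\ x_t(j)+\eta\big).$$
Every draw uses an independent uniform index $j\in[d]$ and an independent copy of a symmetric noise variable $\eta$, which may be zero. In the noiseless case, these draws can be simulated from a uniformly random set of $m$ distinct entries. The goal is to recover the partition of $[T]$ induced by the labels.

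The assumptions below involve known parameters $\mu\ge1$, $\kappa\ge1$ and $\gamma\in(0,1]$.

**Assumption 1 (Incoherence).** *For all $j$ and $k$, $\|P_ke_j\|^2\le\mu r/d$. Moreover, $\mathbb E|\eta|\le\sqrt{\mu/d}$.*

The noise can thus be as large as the entries themselves.

**Assumption 2 (Spread points).** *Each $\nu_k$ is invariant under $x\mapsto-x$ and satisfies the Poincaré inequality*
$$\operatorname{Var}g(x)\le\frac{\kappa}{r}\,\mathbb E\|\nabla g(x)\|^2\qquad\text{for all } C^1 \text{ functions } g:\mathbb R^d\to\mathbb R.\tag{1}$$

The uniform law on the unit sphere of an $r$-dimensional subspace satisfies (1) with $\kappa=2$. Up to scaling, the assumption also covers well-conditioned Gaussians, uniform laws on cubes and symmetric strongly log-concave laws. It implies that $\Sigma_k\preceq(\kappa/r)P_k$ and that all moments are finite. The algorithm does not know the $\nu_k$, and their shapes may differ.

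**Assumption 3 (Separation).** *For $k\ne l$, $\|\Sigma_k-\Sigma_l\|_F\ge\gamma/\sqrt r$.*

In the semi-random model, $\Sigma_k=P_k/r$. Assumption 3 then says that the normalized squared affinity $\operatorname{tr}(P_kP_l)/r$ is at most $1-\gamma^2/2$. Two subspaces may therefore share most of their dimensions.

## 3 Related work

Table 1 lists the guarantees closest to ours. Their assumptions differ, and several of them also complete the matrix, which is impossible in our regime.

A first family of results treats the missing entries as a perturbation of a full-data method, either thresholding (Heckel and Bölcskei, 2015) or sparse subspace clustering (Charles et al., 2018; Tsakiris and Vidal, 2018). These methods are efficient, but their analyses require a constant fraction of the coordinates to be observed. When all points undergo the same random projection, a target dimension of order $r$ is known to suffice (Heckel et al., 2017).

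A second family addresses heavy undersampling. Eriksson et al. (2012) look for points whose observed coordinates overlap, which requires superpolynomially many points when $m$ is much smaller than $d$. Pimentel-Alarcón and Nowak (2016) characterize identifiability for generic subspaces, without an efficient algorithm. Ongie et al. (2021) complete a tensorized matrix, and show that the quadratic tensorization needs about $r\sqrt K$ entries. Li et al. (2026) recently narrowed the gap to the completion limit in experiments. For a single subspace, two entries per point are enough to estimate the subspace (Cao et al., 2023), but there are then no labels to recover.

Our algorithm builds on implicit moment estimation. Liu and Li (2022) cluster Gaussian mixtures by testing whether a tensor power of the difference of two points has a large projection on a recursively learned subspace. Diakonikolas and Kane (2024) turn this recursion into a general method, which Diakonikolas et al. (2026) combine with complex Gaussian probes. We borrow both the pairwise test and the degree-by-degree compression.

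Those results do not apply directly here. They rely on tensors that are sums of few rank-one terms, whereas the moments of a single subspace already have superpolynomial rank at the degrees we need. Our clusters also all have the same mean. Sum-of-squares methods can cluster fully observed centered Gaussians, but with a superpolynomial dependence on $K$ (Anderson et al., 2024). Finally, our moment bounds iterate the Poincaré inequality, a technique used by Adamczak and Wolff (2015) and Kothari and Steinhardt (2017).

| Method | Entries per point | Number of points | Main restriction |
|---|---|---|---|
| Thresholding, sparse subspace clustering | $\Omega(d)$ | polynomial | small affinities |
| Eriksson et al. (2012) | $r\log^2d$ | superpolynomial | points far from other subspaces |
| Pimentel-Alarcón and Nowak (2016) | $r+\log d$ | $Krd$ | generic subspaces, not efficient |
| Ongie et al. (2021), quadratic case | $r\sqrt K$ | large enough | generic subspaces |
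| **Theorem 2** | $\sqrt{r\log T}$ | $d^5K^{15}$ | Assumptions 2 and 3, $r\gtrsim\log^9T$ |
| **Lower bound, Theorem 7** | $\sqrt{r\log T}$ | any | $r\ge4\log T$ |

*Table 1: Guarantees for subspace clustering with missing data. Constants and coherence factors are omitted.*

## 4 Upper bound on the number of entries

**Theorem 2.** *Let Assumptions 1–3 hold, and let $C_0=(2\kappa/\gamma)^c$ for a large enough universal constant $c$. Suppose that*
$$T\ge\max(3,\,d^5K^{15}),\qquad r\ge C_0\log^9T,\qquad m\ge C_0\,\mu\sqrt{r\log T}.$$
*Then the algorithm of Section 4.5 runs in time polynomial in $T$ and $m$. It returns the true partition with probability at least $1-T^{-1/11}$.*

The algorithm decides, for each pair of points $x,x'$, whether their labels $k,l$ agree. It does so by evaluating polynomials at the complex vector $v=x+\mathrm ix'$. Since $\mathbb Evv^\top=\Sigma_k-\Sigma_l$, the second moments cancel exactly when $k=l$. We show that *every* normalized homogeneous polynomial of degree about $\log T$ is then small at $v$. When $k\ne l$, some polynomial is exponentially larger. It is therefore enough to learn a list of polynomially many polynomials whose span contains a large one for every pair of distinct labels.

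The proof uses the parameters
$$\Lambda=\frac{288\kappa^2}{\gamma^2},\quad n=\Big\lfloor\frac{L}{120\log\Lambda}\Big\rfloor,\quad \varepsilon=\frac1{10n},\quad q=\lceil K^4T^{1/30}\rceil,\quad\theta_0=\frac{\gamma\,\Lambda^{-1320}}{4000e},$$
and a power of two $p\in[4L,8L]$. No constant is optimized.

Lemmas 3–6 are stated under the hypotheses of Theorem 2 and proved in Appendix A. Since $T\ge r^5\ge C_0^5$, we may assume that $T$ exceeds any universal constant and that $n\ge L/(240\log\Lambda)\ge1$.

### 4.1 Clipping the entries

Large entries would cost an extra logarithmic factor in $m$. We therefore pass every observed value through the function
$$\psi(u)=\tau\tanh(u/\tau),\qquad \tau=72\,\kappa^{3/2}\gamma^{-1}\sqrt{\mu/d}.$$
Let $\varphi(u)=\mathbb E\psi(u+\eta)$. The *clipped point* associated with $x$ is $y=\varphi(x)$, where $\varphi$ acts on each coordinate.

**Lemma 3 (Clipping).** *Let $x\sim\nu_k$, and let $\Gamma_k$ be the covariance of $y=\varphi(x)$. Then $y$ is symmetric, satisfies (1), and has $\mathbb E\|y\|^2\le\kappa$. Moreover,*
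$$\|\Gamma_k\|\le\frac\kappa r,\qquad\|\Gamma_k\|_F\le\frac{\kappa}{\sqrt r},\qquad\|\Gamma_k-\Gamma_l\|_F\ge\frac{\gamma}{2\sqrt r}\quad\text{for }k\ne l.$$

A *pair vector* is $v=y+\mathrm iy'$, where $y,y'$ are independent clipped points with fixed labels $k,l$. We set $\Delta=\mathbb Evv^\top=\Gamma_k-\Gamma_l$. We also allow $y'=0$, in which case $\Delta=\Gamma_k$. In all cases, $\|\Delta\|\le\kappa/r$ and $\|\Delta\|_F\le2\kappa/\sqrt r$.

### 4.2 Polynomials of a pair of points

Let $\mathcal H_D$ be the space of homogeneous polynomials of degree $D$ on $\mathbb C^d$. We equip it with the norm of Bargmann (1961),
$$\|f\|_{\mathcal H}^2=\mathbb E|f(z)|^2,$$
where $z$ has independent standard complex Gaussian coordinates, with $\mathbb E|z_j|^2=1$.

Two scales appear throughout the proof:
$$V_D=\frac1{\sqrt{r^D\,D!}},\qquad h_s(\theta)=\frac{\theta^s}{\sqrt{(2r)^s\,s!}}.$$
Since $s!^2\le(2s)!\le4^ss!^2$, they satisfy
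$$(\theta^2/2)^s\,V_{2s}\le h_s(\theta)^2\le\theta^{2s}\,V_{2s}.\tag{2}$$

**Lemma 4 (Size and concentration).** *Let $v$ be a pair vector and $\theta\ge\max(\theta_0,\sqrt r\|\Delta\|_F)$. For all $D\le4n$ and $f\in\mathcal H_D$ with $\|f\|_{\mathcal H}\le1$,*
$$\|f(v)\|_p^2\le4\,\theta^DV_D.$$
*If $D=2s$ is even, then also $\|f(v)-\mathbb Ef(v)\|_p\le\varepsilon\,h_s(\theta)$.*

For equal labels, $\Delta=0$ and the lemma applies with the tiny value $\theta=\theta_0$. For distinct labels, we will construct polynomials that reach the scale $h_s(\theta)$ with $\theta\ge\gamma/2$.

### 4.3 Evaluating a polynomial from few entries

Fix two points and a degree $1\le D\le2n$. Split the observations of each point into $2D$ batches of size $b=\lfloor m/(2D)\rfloor$. For batch $a$ of the first point, let
$$\hat y_a=\frac db\sum_{(j,u)\text{ in batch }a}\psi(u)\,e_j,$$
and define $\hat y_a'$ in the same way for the second point. With independent standard complex Gaussian vectors $g_a$, set
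$$\hat v_a=\hat y_a+\mathrm i\hat y_a'+\sigma g_a,\qquad\sigma^2=2d\tau^2/b.$$

For $f\in\mathcal H_D$, let $\tilde f$ be the symmetric multilinear form such that $\tilde f(z,\dots,z)=f(z)$. We estimate $f(v)$ by
$$\hat f=\tilde f(\hat v_1,\dots,\hat v_D)\qquad\text{and}\qquad\check f=\tilde f(\hat v_{D+1},\dots,\hat v_{2D}).$$
Given the two points $x,x'$, these estimates are independent, identically distributed and unbiased. We apply them coordinatewise to vectors of polynomials.

**Lemma 5 (Two-sided control of the estimate).** *Let $\theta$ be as in Lemma 4 and $\|f\|_{\mathcal H}\le1$. Then*
$$\Big\|\,\mathbb E\big[|\hat f|^2\mid x,x'\big]\Big\|_2\le4(e\theta)^DV_D.\tag{3}$$
*Moreover, whenever $f(v)\ne0$,*
$$\mathbb E\big[|\hat f|^{-1}\mid x,x'\big]\le34^D\,|f(v)|^{-1}.\tag{4}$$

At the optimal value of $m$, the variance of $\hat f$ can be exponentially larger than $|f(v)|^2$, so Chebyshev's inequality is useless. The artificial noise $\sigma g_a$ yields (4) instead, which prevents $\hat f$ from being too small.

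### 4.4 Learning the test polynomials

A column vector $\Phi$ of polynomials in $\mathcal H_D$ is *contractive* if $\mathbb E\Phi(z)\Phi(z)^*\preceq I$ for standard complex Gaussian $z$. Equivalently, $\|u^*\Phi\|_{\mathcal H}\le\|u\|$ for all $u$. Algorithm 1 raises the degree by two at each step, and keeps only the $q$ combinations that are largest on the data.

> **Algorithm 1.** The input consists of $n$ disjoint groups, each made of $T_0=\lfloor T/(7n)\rfloor$ disjoint pairs of points. Set $\Phi_0=1$. For $s=1,\dots,n$:
>
> 1. *Expand.* Let $\Xi(z)=\Phi_{s-1}(z)\otimes z\otimes z$.
> 2. *Normalize.* Draw fresh standard complex Gaussian vectors $z_1,\dots,z_T$. Let $G=\varepsilon I+\frac1T\sum_t\Xi(z_t)\Xi(z_t)^*$ and $\Psi=G^{-1/2}\,\Xi$.
> 3. *Estimate.* Let $\hat B$ be the Hermitian part of the average of $\hat\Psi\check\Psi^*$ over the pairs of group $s$.
> 4. *Truncate.* Let $\Phi_s=W^*\Psi$. The columns of $W$ are orthonormal eigenvectors of $\hat B$ for its $q$ largest eigenvalues, or for all of them if there are fewer.
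>
> Return $\Phi_n$.

**Lemma 6 (Truncation keeps the signal).** *With probability at least $1-\frac14T^{-1/11}$, the vector $\Phi_n$ is contractive and the following holds for all labels $k\ne l$. If $v$ is a fresh pair vector with these labels and $\theta=\sqrt r\|\Delta\|_F$, then*
$$\|\mathbb E_v\Phi_n(v)\|\ge0.7\,h_n(\theta).$$

The matrix estimated in step 3 need not have low rank. The proof bounds its Frobenius norm instead, which limits the number of its large eigenvalues.

### 4.5 Proof of Theorem 2

Split the points into three folds of size at least $\lfloor T/3\rfloor$, and run Algorithm 1 on each fold. For each pair of points, take the output $\Phi_n$ of a fold that contains neither point. With $D=2n$, declare the two labels different if
$$\|\hat\Phi_n\|^2>\zeta,\qquad\text{where }\zeta=T^{-7}(\gamma/4000)^DV_D.$$
Return the connected components of the graph formed by the remaining pairs.

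Fix a pair of points. Condition on their labels, and on an output $\Phi_n$ that satisfies Lemma 6. The two points and their observations are independent of $\Phi_n$.

*Equal labels.* There are at most $q\le T/4$ coordinates in $\Phi_n$, each of norm at most $1$. Equation (3) with $\theta=\theta_0$ gives $\mathbb E\|\hat\Phi_n\|^2\le T(e\theta_0)^DV_D$. Markov's inequality and the bound $D\ge L/(120\log\Lambda)$ then yield
$$\mathbb P\big(\|\hat\Phi_n\|^2>\zeta\big)\le T^8\Lambda^{-1320D}\le T^{-3}.$$

*Distinct labels.* Let $\theta=\sqrt r\|\Delta\|_F\ge\gamma/2$ and $h=h_n(\theta)$. By Lemma 6, there is a unit vector $u$ such that $f=u^*\Phi_n$ satisfies $\|f\|_{\mathcal H}\le1$ and $|\mathbb Ef(v)|\ge0.7h$. Lemma 4 gives
$$\mathbb P\big(|f(v)|<0.4h\big)\le(\varepsilon/0.3)^p\le3^{-p}\le T^{-3}.$$
By (4) and Markov's inequality, $|\hat f|\ge34^{-D}T^{-3}|f(v)|$ except with probability $T^{-3}$. Hence, with probability at least $1-2T^{-3}$, Equation (2) implies
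$$\|\hat\Phi_n\|^2\ge|\hat f|^2\ge0.16\,T^{-6}\Big(\frac{\gamma}{34^2\sqrt8}\Big)^DV_D>\zeta .$$

A union bound over the three folds and the $\binom T2$ pairs shows that all decisions are correct, except with probability $\frac34T^{-1/11}+T^{-1}\le T^{-1/11}$. The running time is bounded in Section 4.6. ∎

### 4.6 Numerical complexity

We count real arithmetic operations, and treat Gaussian sampling, the evaluation of $\tanh$ and eigendecompositions as the usual primitives.

The polynomials are never expanded into monomials. Each $\Phi_s$ is stored through the $s$ matrices $W^*G^{-1/2}$ computed so far, which have size at most $q\times qd^2$. It is evaluated at a vector by $s$ matrix-vector products. The multilinear forms follow from the polarization identity
$$\tilde f(z_1,\dots,z_D)=\frac1{2^DD!}\sum_{\omega\in\{\pm1\}^D}\omega_1\cdots\omega_D\,f\Big(\sum_a\omega_az_a\Big).$$
This takes $2^D\le4^n\le T$ evaluations. Since also $qd^2\le T$, the total cost is a polynomial in $T$ and $m$ whose degree is universal.

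## 5 Lower bound

The next result shows that Theorem 2 has the right dependence on each of $\mu$, $r$ and $T$.

**Theorem 7.** *Let $\mu\ge1$ and $g\ge2$ be integers, $r\ge\max(3,4\log T)$ and $d=\mu gr$. There is a noiseless semi-random instance with two equally likely subspaces that satisfies Assumptions 1–3 with $\kappa=2$ and $\gamma=1$, and has the following property. If $m\le\frac\mu4\sqrt{r\log T}$, then every algorithm recovers the partition with probability at most $2e^{-\sqrt T/4}$, even if it knows the subspaces.*

*Proof.* Call $gr$ of the coordinates *active*, and index them by $(a,b)\in\mathbb Z_r\times\{0,\dots,g-1\}$. Let $\pi_1(a,b)=a$ and $\pi_2(a,b)=a+b\bmod r$. Every fiber of either map has $g$ elements.

A point with label $k$ equals $w(\pi_k(j))/\sqrt g$ at each active coordinate $j$ and is zero elsewhere, where $w$ is uniform on the unit sphere of $\mathbb R^r$. It is thus uniform on the unit sphere of an $r$-dimensional subspace, and $\|P_ke_j\|^2\le1/g=\mu r/d$.

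Let $n_{aa'}=|\pi_1^{-1}(a)\cap\pi_2^{-1}(a')|$. These numbers sum to $gr$, and each is at most $\lceil g/r\rceil\le g/2$. Therefore $\operatorname{tr}(P_1P_2)=\sum_{a,a'}n_{aa'}^2/g^2\le r/2$, which gives Assumption 3 with $\gamma=1$.

Call a point *blind* if its active draws have distinct images under $\pi_1$ and distinct images under $\pi_2$. This event depends only on the sampled indices. The coordinates of $w$ are exchangeable, so the observed values of a blind point have the same law under both labels.

By Markov's inequality, with probability at least $1/2$ the number $J$ of active draws satisfies $J\le2m/\mu\le\frac12\sqrt{rL}\le r/4$. Given such a $J$, the point is blind with probability at least
$$\prod_{\ell<J}\Big(1-\frac{2\ell}r\Big)\ge e^{-2J^2/r}\ge T^{-1/2}.$$

Given all observations, the labels are independent, and those of the $N$ blind points are uniform. A partition corresponds to at most two labelings. The success probability is thus at most
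$$2\,\mathbb E2^{-N}\le2\big(1-\tfrac14T^{-1/2}\big)^T\le2e^{-\sqrt T/4}.\qquad∎$$

## 6 Estimating the subspaces without completing the points

Consider the noiseless semi-random model. Given the label $k$ and the sampled indices, the observations only reveal the projection of $x_t$ on a subspace of $U_k$ of dimension at most $m$. The orthogonal component is conditionally symmetric. Every estimator therefore satisfies
$$\mathbb E\|\hat x_t-x_t\|^2\ge1-m/r.$$
When $m\ll r$, this is essentially the error of the zero estimate. The subspaces can nevertheless be recovered.

**Corollary 8.** *In the noiseless semi-random model, under the hypotheses of Theorem 2, one can compute subspaces $\hat U_k$ in polynomial time with the following guarantee. With probability at least $1-2T^{-1/11}$ and up to relabeling, the largest principal angles satisfy*
$$\max_k\ \sin^2\angle(\hat U_k,U_k)\le\frac{8r^2d^2K^2}{T^{9/10}}\le8T^{-1/10}.$$

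The proof is in Appendix A.5.

## 7 Conclusion

Exact subspace clustering needs $\Theta(\mu\sqrt{r\log T})$ entries per point, and a polynomial-time algorithm attains this threshold. Clustering and completion are therefore different problems: when $\mu\sqrt{r\log T}\ll m\ll r$, the labels and the subspaces can be recovered while the points remain almost entirely unknown.

The result concerns the number of entries per point. We have not determined the optimal number of points, and the constants in our analysis are too large for practical use. Reducing both, and weakening the condition $r\gtrsim\log^9T$, remain open.

## References

- R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, 2015.
- P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari and D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. Preprint, 2024.
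- V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 1961.
- S. Cao, P. Liang and G. Valiant. One-sided matrix completion from two observations per row. *ICML*, 2023.
- Z. Charles, A. Jalali and R. Willett. Sparse subspace clustering with missing and corrupted data. *IEEE Data Science Workshop*, 2018.
- I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.
- E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI*, 2013.
- B. Eriksson, L. Balzano and R. Nowak. High-rank matrix completion. *AISTATS*, 2012. Full version: arXiv:1112.5629.
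- R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Transactions on Information Theory*, 2015.
- R. Heckel, M. Tschannen and H. Bölcskei. Dimensionality-reduced subspace clustering. *Information and Inference*, 2017.
- P. K. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. Preprint, 2017.
- H. Li, J. Johnson and D. Pimentel-Alarcón. High rank matrix completion via Grassmannian proxy fusion. arXiv:2602.02565, 2026.
- A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett and R. Nowak. Tensor methods for nonlinear matrix completion. *SIAM Journal on Mathematics of Data Science*, 2021.
- D. Pimentel-Alarcón and R. Nowak. The information-theoretic requirements of subspace clustering with missing data. *ICML*, 2016.
- M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.
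- M. C. Tsakiris and R. Vidal. Theoretical analysis of sparse subspace clustering with missing entries. *ICML*, 2018.

## Appendix A. Proofs

The proofs use two standard facts, Lemmas 9 and 10, which are stated and proved in Appendix A.6.

### A.1 Proof of Lemma 3

The function $\varphi$ is odd and $C^1$, with $0\le\varphi'\le1$. Hence $y$ is symmetric, satisfies (1) by the chain rule, and has $\mathbb E\|y\|^2\le\operatorname{tr}\Sigma_k\le\kappa$. Applying (1) to linear functions gives $\|\Gamma_k\|\le\kappa/r$. It follows that $\|\Gamma_k\|_F^2\le\|\Gamma_k\|\operatorname{tr}\Gamma_k\le\kappa^2/r$.

Let $R(u)=u-\psi(u)$, so that $|R'(u)|=\tanh^2(u/\tau)\le|u|/\tau$. By symmetry of $\eta$,
$$|u-\varphi(u)|=\big|\mathbb E[R(u+\eta)-R(\eta)]\big|\le\frac{|u|\big(|u|+\sqrt{\mu/d}\big)}\tau .$$
Since $x(j)=(P_ke_j)^\top x$, Lemma 9 gives $\|x(j)\|_4^2\le6\kappa\|P_ke_j\|^2/r$. Assumption 1 and the bound $\sum_j\|P_ke_j\|^2\le r$ then yield $\sum_j\mathbb Ex(j)^4\le36\kappa^2\mu/d$. Therefore
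$$\mathbb E\|x-y\|^2\le\frac{(72\kappa^2+2\kappa)\mu}{d\tau^2}\le\frac{81\kappa^2\mu}{d\tau^2}.$$

For any real random variable $\xi$, the Cauchy–Schwarz inequality gives $\|\mathbb E[\xi x]\|\le\sqrt{\kappa/r}\,\|\xi\|_2$, and the same holds with $y$ in place of $x$. We apply this with $\xi$ equal to each coordinate of $x-y$ in the identity
$$\Sigma_k-\Gamma_k=\mathbb E\,x(x-y)^\top+\mathbb E\,(x-y)y^\top.$$
This gives
$$\|\Sigma_k-\Gamma_k\|_F\le2\sqrt{\frac\kappa r}\cdot\frac{9\kappa}\tau\sqrt{\frac\mu d}=\frac\gamma{4\sqrt r}.$$
Assumption 3 and the triangle inequality conclude. ∎

### A.2 Proof of Lemma 4

Let $N_D=\sup\{\|f(v)\|_p: f\in\mathcal H_D,\ \|f\|_{\mathcal H}\le1\}$, so that $N_0=1$. Write $\nabla^af$ for the tensor of complex partial derivatives of order $a$. For $\|f\|_{\mathcal H}\le1$, the triangle inequality in $L^{p/2}$ and Lemma 10(a) give
$$\big\|\,\|\nabla^af(v)\|_F\big\|_p^2\le\frac{D!}{(D-a)!}\,N_{D-a}^2.\tag{5}$$

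The Poincaré inequality tensorizes, so $(y,y')$ satisfies (1). The squared norm of the gradient of $(y,y')\mapsto f(y+\mathrm iy')$ is $2\|\nabla f(v)\|^2$. Let $\rho=p\sqrt{\kappa/r}$. By (1) and Lemma 9, every polynomial $f$ on $\mathbb C^d$ satisfies
$$\operatorname{Var}f(v)\le\frac{2\kappa}r\,\mathbb E\|\nabla f(v)\|^2,\qquad\|f(v)-\mathbb Ef(v)\|_p\le\rho\,\big\|\,\|\nabla f(v)\|\,\big\|_p.\tag{6}$$

Since $p\le8L$, $n\le L$ and $\theta\ge\theta_0$, the hypothesis $r\ge C_0L^9$ ensures that, for all $D\le4n$,
$$\max\Big\{\frac{\rho^2D^{3/2}\sqrt r}{\theta},\ \ \frac{3\kappa^{3/2}\rho D^2}{\theta^2},\ \ \frac{D\kappa^2}{\theta^2r}\Big\}\le\frac\varepsilon3.\tag{7}$$

Fix $f\in\mathcal H_D$ with $\|f\|_{\mathcal H}\le1$.

*Fluctuations.* If $D$ is odd, then $\mathbb Ef(v)=0$ by symmetry. Equations (5) and (6) give
$$N_D\le\rho\sqrt D\,N_{D-1}\qquad(D\text{ odd}).\tag{8}$$
If $D\ge2$ is even, the same two equations and (8) give
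$$\|f(v)-\mathbb Ef(v)\|_p\le\rho^2D\,N_{D-2}.\tag{9}$$

*Mean.* Let $D=2s\ge2$, $A=\mathbb E\nabla^2f(v)$ and $g(z)=\nabla f(z)-Az$. Euler's identity gives
$$D\,\mathbb Ef(v)=\mathbb E\,v^\top Av+\mathbb E\,v^\top g(v).$$
The first term equals $\mathbb E\sum_{j,j'}\Delta_{jj'}\partial_j\partial_{j'}f(v)$. By Lemma 10(d), its modulus is at most $\sqrt{\beta_s}\,N_{D-2}$. Since $\|\Delta\|\le\kappa/r$, Equation (7) shows that
$$\beta_s=2s\|\Delta\|_F^2+4s(s-1)\|\Delta\|^2\le\frac{D\theta^2}r\Big(1+\frac\varepsilon3\Big).\tag{10}$$

The second term vanishes if $D=2$. For $D\ge4$, the vector $g(v)$ is centered by symmetry, and $\nabla g(v)$ is centered by the choice of $A$. Two applications of the variance bound in (6), followed by (5), give
$$\mathbb E\|g(v)\|^2\le\Big(\frac{2\kappa}r\Big)^2\,\mathbb E\|\nabla^3f(v)\|_F^2\le\Big(\frac{2\kappa}r\Big)^2D^3N_{D-3}^2.$$
Using $\mathbb E\|v\|^2\le2\kappa$ and (8), we obtain $|\mathbb E\,v^\top g(v)|\le3\kappa^{3/2}\rho D^2N_{D-4}/r$.

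*Recursion.* Adding the bounds on the mean and on the fluctuations yields
$$N_D\le\Big(\frac{\sqrt{\beta_s}}D+\rho^2D\Big)N_{D-2}+\frac{3\kappa^{3/2}\rho D}r\,N_{D-4},$$
where the last term is absent for $D=2$.

Write $h_s=h_s(\theta)$ and $u_s=N_{2s}/h_s$, with $u_{-1}=0$. We have $h_{s-1}/h_s=\sqrt{Dr}/\theta$ and $h_{s-2}/h_s\le Dr/\theta^2$. Equations (7) and (10) thus give
$$u_s\le\Big(1+\frac{2\varepsilon}3\Big)u_{s-1}+\frac\varepsilon3\,u_{s-2}.$$
Hence $u_s\le(1+\varepsilon)^s\le2$ for all $s\le2n$.

Together with (2), this proves the first claim for even $D$. For odd $D$, it follows from (8), because (7) gives $\rho^2D\le\theta/\sqrt{rD}=\theta V_D/V_{D-1}$. Finally, (9) and (7) give
$$\|f(v)-\mathbb Ef(v)\|_p\le\frac\varepsilon3\,u_{s-1}h_s\le\varepsilon h_s.\qquad∎$$

### A.3 Proof of Lemma 5

Condition on $x,x'$, and let $\xi_a=\hat v_a-v$. These vectors are independent and centered. Since $|\psi|\le\tau$, for every $u\in\mathbb C^d$,
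$$\mathbb E\big|u^\top(\hat y_a+\mathrm i\hat y_a'-v)\big|^2\le\frac{2d\tau^2}b\|u\|^2=\sigma^2\|u\|^2,\qquad\mathbb E|u^\top\xi_a|^2\le2\sigma^2\|u\|^2.\tag{11}$$

*Proof of (3).* Expand $\hat f=\tilde f(v+\xi_1,\dots,v+\xi_D)$ according to the set of arguments in which the noise is chosen. Terms from different sets are orthogonal. A term with $a$ noise arguments is the contraction of $\frac{(D-a)!}{D!}\nabla^af(v)$ with these arguments. Applying (11) to one argument at a time gives
$$\mathbb E\big[|\hat f|^2\mid x,x'\big]\le\sum_{a=0}^D\binom Da(2\sigma^2)^a\Big(\frac{(D-a)!}{D!}\Big)^2\|\nabla^af(v)\|_F^2 .$$

We now take the $L^2$ norm over $x,x'$. By (5), which applies because $p\ge4$, this norm is at most $\sum_a(2\sigma^2)^aN_{D-a}^2/a!$. Lemma 4 gives
$$N_{D-a}^2\le4\theta^{D-a}V_{D-a}\le4\theta^DV_D\Big(\frac{\sqrt{rD}}\theta\Big)^a.$$
Moreover, $b\ge m/(4D)$ and $d\tau^2=72^2\kappa^3\mu/\gamma^2$. The hypothesis $m\ge C_0\mu\sqrt{rL}$ therefore ensures
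$$2\sigma^2\le\frac{16\,d\tau^2D}m\le\theta_0\sqrt{\frac Dr}.$$
The sum is thus at most $4\theta^DV_D\sum_aD^a/a!\le4(e\theta)^DV_D$.

*Proof of (4).* Let $Z_a=\tilde f(\hat v_1,\dots,\hat v_a,v,\dots,v)$, so that $Z_0=f(v)$ and $Z_D=\hat f$. Condition also on $\hat v_1,\dots,\hat v_{a-1}$, and suppose that $w=Z_{a-1}\ne0$. Then $Z_a=u^\top\hat v_a$ for a fixed $u$ with $u^\top v=w$.

Let $\varsigma=\sigma\|u\|>0$. By (11), we can write $Z_a=w+X+\varsigma Y$. Here $\mathbb E|X|^2\le\varsigma^2$, and $Y$ is a standard complex Gaussian independent of $X$. The density of $Z_a$ at any point $z$ with $|z|\le|w|/2$ is
$$\frac{\mathbb E\,e^{-|z-w-X|^2/\varsigma^2}}{\pi\varsigma^2}\le\frac{e^{-|w|^2/(16\varsigma^2)}+\mathbb P(|X|>|w|/4)}{\pi\varsigma^2}\le\frac{32}{\pi|w|^2}.$$
The last step uses $e^{-t}\le1/t$ and Markov's inequality. Consequently,
$$\mathbb E|Z_a|^{-1}\le\frac2{|w|}+\frac{32}{\pi|w|^2}\int_{|z|\le|w|/2}\frac{\mathrm dz}{|z|}=\frac{34}{|w|}.$$
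In particular, $Z_a\ne0$ almost surely. Iterating over $a=1,\dots,D$ proves (4). ∎

### A.4 Proof of Lemma 6

We show by induction that, outside of the failure events below, $\Phi_s$ is contractive and satisfies
$$\|\mathbb E\Phi_s(v)\|\ge(1-3\varepsilon s)\,h_s(\theta)\tag{12}$$
for all pairs of distinct labels, where $\theta=\sqrt r\|\Delta\|_F$. This is clear for $s=0$, and the case $s=n$ is the lemma.

Fix $s\ge1$, let $D=2s$, and condition on the earlier steps. The vector $\Xi$ has at most $qd^2$ coordinates. We will use the bounds
$$d^4K^{12}\le T^{4/5},\qquad q\le2K^4T^{1/30},\qquad16^n\le\Lambda^n\le T^{1/120}.$$

**Step 1: normalization.** By Lemma 10(c), each coordinate $f$ of $\Xi$ has $\|f\|_{\mathcal H}^2\le D^2$, and therefore $\mathbb E|f(z)|^4=\|f^2\|_{\mathcal H}^2\le4^DD^4$. Let $G_0=\mathbb E\,\Xi(z)\Xi(z)^*$. Chebyshev's inequality gives
$$\mathbb P\big(\|G-\varepsilon I-G_0\|_F>\varepsilon\big)\le\frac{q^2d^4\,4^DD^4}{T\varepsilon^2}\le6400\,n^6\,T^{-1/8}.$$
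Outside of this event, $G_0\preceq G\preceq G_0+2\varepsilon I$. It follows that $\Psi$ is contractive, and so is $\Phi_s=W^*\Psi$. We now also condition on $G$.

**Step 2: the expansion carries the signal.** Fix two distinct labels. Let $\delta=\|\Delta\|_F$, $h_s=h_s(\theta)$ and $Q(z)=z^\top\Delta z$. By induction, there is a unit vector $w$ such that $f=w^*\Phi_{s-1}$ satisfies
$$\|f\|_{\mathcal H}\le1,\qquad|\mathbb Ef(v)|\ge\alpha h_{s-1},\qquad\text{where }\alpha=1-3\varepsilon(s-1).$$

We have $\mathbb EQ(v)=\delta^2$, $\|Q\|_{\mathcal H}=\sqrt2\,\delta$ and $h_1=\delta/\sqrt2$. By Lemma 4, the standard deviations of $f(v)$ and $Q(v)$ are at most $\varepsilon h_{s-1}$ and $\varepsilon\delta^2$ respectively. Hence
$$|\mathbb E\,f(v)Q(v)|\ge(\alpha-\varepsilon^2)\,\delta^2h_{s-1}.$$

The product $fQ$ equals $u^*\Xi$ for $u=w\otimes\operatorname{vec}(\Delta)$, and $\|u\|=\delta$. Step 1, Lemma 10(d) and (10) give
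$$u^*Gu\le\|fQ\|_{\mathcal H}^2+2\varepsilon\delta^2\le2s\,\delta^2(1+\varepsilon)^2.$$
Since $u^*\Xi=(G^{1/2}u)^*\Psi$ and $h_s=\delta h_{s-1}/\sqrt{2s}$, we conclude that
$$\|\mathbb E\Psi(v)\|\ge\frac{\alpha-\varepsilon^2}{1+\varepsilon}\,h_s\ge(\alpha-2\varepsilon)\,h_s.\tag{13}$$

**Step 3: few eigenvalues are large.** Let $B_{kl}=\mathbb E\Psi(v)\Psi(v)^*$ for a pair vector with labels $k,l$, which may be equal. Let $B$ be the average of the $B_{kl}$ under the law of two independent labels. We claim that
$$\|B\|_F\le R_D,\qquad\text{where }R_D=4(6\kappa)^DV_D.\tag{14}$$
By convexity, it suffices to bound each $B_{kl}$.

Let $F$ be a column vector that lists an orthonormal basis of $\mathcal H_D$. Contractivity means that $\Psi=AF$ for a matrix $A$ with $\|A\|\le1$. If $v'$ is an independent copy of $v$, Lemma 10(b) gives
$$\|B_{kl}\|_F^2\le\|\mathbb EF(v)F(v)^*\|_F^2=\frac{\mathbb E|v^*v'|^{2D}}{D!^2}.$$

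Up to factors of modulus one, $v^*v'$ is a sum of four inner products $y_1^\top y_2$ between independent clipped points. We apply Lemma 10(b) in degree $2D$, with a sum over an orthonormal basis of $\mathcal H_{2D}$:
$$\mathbb E(y_1^\top y_2)^{2D}=(2D)!\sum_f\mathbb Ef(y_1)\,\overline{\mathbb Ef(y_2)}.$$
The sum $\sum_f|\mathbb Ef(y_1)|^2$ is the squared norm of the linear functional $f\mapsto\mathbb Ef(y_1)$. By Lemma 4 with $y'=0$ and $\theta=\kappa$, it is at most $4\kappa^{2D}V_{2D}$. The same holds for $y_2$. Therefore
$$\mathbb E(y_1^\top y_2)^{2D}\le4\kappa^{2D}r^{-D}\sqrt{(2D)!}\le4(2\kappa^2/r)^DD!.$$
The triangle inequality in $L^{2D}$ now gives $\|B_{kl}\|_F^2\le4(32\kappa^2)^DV_D^2$, which proves (14).

**Step 4: estimation.** The matrix $\hat\Psi\check\Psi^*$ is an unbiased estimate of $B$. Its two factors are independent given the points. By the Cauchy–Schwarz inequality and (3) with $\theta=2\kappa$, each of its entries has second moment at most $R_D^2$. Since $T_0\ge T/(8n)$,
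$$\mathbb P\Big(\|\hat B-B\|_F>\frac{R_D}{\sqrt q}\Big)\le\frac{q^3d^4}{T_0}\le64\,n\,T^{-1/10}.$$

**Step 5: truncation.** Assume that this event does not occur. If all eigenvectors are kept, (12) follows directly from (13). Otherwise, (14) shows that the $(q+1)$-st largest eigenvalue of $B$ is at most $R_D/\sqrt q$. By Weyl's inequality, every unit vector $u$ orthogonal to the columns of $W$ satisfies $u^*Bu\le3R_D/\sqrt q$.

For two distinct labels, let $M=\mathbb E\Psi(v)$. Then $B\succeq K^{-2}B_{kl}\succeq K^{-2}MM^*$. Using (2) and $\theta\ge\gamma/2$, we get
$$\|(I-WW^*)M\|^2\le\frac{3K^2R_D}{\sqrt q}\le12\,\Lambda^sT^{-1/60}h_s^2\le12\,T^{-1/120}h_s^2\le\varepsilon^2h_s^2.$$
Combined with (13), this gives $\|W^*M\|\ge(\alpha-3\varepsilon)h_s$, which is (12).

The failure events in Steps 1 and 4 do not depend on the pair of labels under consideration. Over the $n$ iterations, their total probability is at most
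$$6400\,n^7T^{-1/8}+64\,n^2T^{-1/10}\le\tfrac14T^{-1/11}.\qquad∎$$

### A.5 Proof of Corollary 8

Let $j,j'$ be the first two indices sampled for a point $x$ with label $k$. The matrix $d^2x(j)x(j')\,e_je_{j'}^\top$ has mean $P_k/r$, and its expected squared Frobenius norm is $d^2$. Let $\hat\Sigma_k$ be the symmetric part of its average over cluster $k$. Let $\hat U_k$ be the leading $r$-dimensional eigenspace of $\hat\Sigma_k$. On the event of Theorem 2, the algorithm knows the clusters and can compute these subspaces.

By the Chernoff bound, every cluster has at least $T/(2K)$ points, except with probability $Ke^{-T/(8K)}$. Given such labels,
$$\mathbb E\sum_k\|\hat\Sigma_k-P_k/r\|_F^2\le\frac{2d^2K^2}T.$$
By Markov's inequality, this sum is at most $2d^2K^2T^{-9/10}$, except with probability $T^{-1/10}$. The Davis–Kahan bound $\sin\angle(\hat U_k,U_k)\le2r\|\hat\Sigma_k-P_k/r\|$ gives the first inequality. The second follows from $r\le d$ and $d^4K^{12}\le T^{4/5}$. ∎

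### A.6 Auxiliary lemmas

**Lemma 9.** *Let a real random vector $X$ satisfy (1). For every complex-valued polynomial $g$ and every power of two $p\ge2$,*
$$\|g(X)-\mathbb Eg(X)\|_p^2\le\frac{\kappa p^2}{3r}\,\big\|\,\|\nabla g(X)\|\,\big\|_p^2 .$$

*Proof.* Assume $\mathbb Eg=0$. Applying (1) to the real and imaginary parts gives $\|g\|_2^2\le\frac\kappa r\|\nabla g\|_2^2$. For $p\ge4$, apply (1) to $|g|^{p/2}$ and use Hölder's inequality:
$$\|g\|_p^p\le\|g\|_{p/2}^p+\frac{\kappa p^2}{4r}\,\|g\|_p^{p-2}\,\|\nabla g\|_p^2 .$$
Dividing by $\|g\|_p^{p-2}$ gives $\|g\|_p^2\le\|g\|_{p/2}^2+\frac{\kappa p^2}{4r}\|\nabla g\|_p^2$. The claim follows by iteration, since $1+4+\dots+p^2/4\le p^2/3$. ∎

**Lemma 10.** *Let $f\in\mathcal H_D$ and $g\in\mathcal H_{D'}$.*

*(a) For $a\le D$, $\ \sum_{j_1,\dots,j_a}\|\partial_{j_1}\cdots\partial_{j_a}f\|_{\mathcal H}^2=\frac{D!}{(D-a)!}\|f\|_{\mathcal H}^2$.*

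*(b) If $F$ lists an orthonormal basis of $\mathcal H_D$, then $F(v)^*F(v')=(v^*v')^D/D!$.*

*(c) $\|fg\|_{\mathcal H}^2\le\binom{D+D'}D\|f\|_{\mathcal H}^2\|g\|_{\mathcal H}^2$.*

*(d) Let $\Delta$ be a real symmetric matrix. Multiplication by $z^\top\Delta z$ from $\mathcal H_{2s-2}$ to $\mathcal H_{2s}$ has adjoint $\sum_{j,j'}\Delta_{jj'}\partial_j\partial_{j'}$. Both maps have squared norm at most $\beta_s=2s\|\Delta\|_F^2+4s(s-1)\|\Delta\|^2$.*

*Proof.* The monomials $z^\alpha$ are orthogonal, with $\|z^\alpha\|_{\mathcal H}^2=\alpha!$. Hence $\partial_j$ is the adjoint of multiplication by $z_j$.

Euler's identity then gives $\sum_j\|\partial_jf\|_{\mathcal H}^2=D\|f\|_{\mathcal H}^2$, and (a) follows by iteration.

The left side of (b) does not depend on the basis. For the basis $z^\alpha/\sqrt{\alpha!}$, the identity is the multinomial theorem.

Taking $a=D$ in (a) shows that $\|f\|_{\mathcal H}^2=D!\,\|\tilde f\|_F^2$. The tensor of $fg$ is the symmetrization of $\tilde f\otimes\tilde g$. Symmetrization does not increase the Frobenius norm, which proves (c).

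For (d), let $M$ denote the multiplication map. The product rule gives
$$M^*Mf=MM^*f+2\|\Delta\|_F^2\,f+4\,z^\top\Delta^2\nabla f.$$
For $f\in\mathcal H_{2s-2}$, take the inner product with $f$ and use (a):
$$\|Mf\|_{\mathcal H}^2\le\|M^*f\|_{\mathcal H}^2+\big(2\|\Delta\|_F^2+8(s-1)\|\Delta\|^2\big)\|f\|_{\mathcal H}^2.$$
The first term on the right vanishes for $s=1$. For $s\ge2$, it is at most $\beta_{s-1}\|f\|_{\mathcal H}^2$ by induction. Since $\beta_s-\beta_{s-1}=2\|\Delta\|_F^2+8(s-1)\|\Delta\|^2$, this proves (d). ∎
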